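# HAMPEL'S PROBLEM FOR REGRESSION ESTIMATES THAT MINIMIZE AN ARBITRARY MONOTONE FUNCTION OF THE ABSOLUTE RESIDUALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yohai and Zamar found the regression M-estimate of least asymptotic variance under a bound on the coefficient of $\sqrt\epsilon$ in the maximum bias. We prove that it remains optimal against every functional that minimizes a monotone criterion of the distribution of the absolute residuals. The criterion need not be additive or continuous. The errors have a smooth, symmetric, strictly unimodal density, and the carriers have finite nonsingular second moments. Variance is defined through differentiable paths, and bias is computed at the worst minimizer when there are ties. The variance bound holds in every direction, and the optimal influence function is unique.

For Gaussian errors and carriers we prove the same sharp trade-off for samples, with criteria that may depend arbitrarily on $n$. Here the number of outliers $k$ satisfies $\log n\ll k\ll n/\log n$, and variance is measured by one suitable moderate deviation probability. For polylogarithmic $k$ it may be taken to be the variance of the limiting normal law, provided the normal approximation error decreases faster than every power of $1/\log n$. An example shows that some such condition is needed.

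*AMS subject classifications:* Primary 62F35, Secondary 62J05.

*Key Words:* Hampel's problem, maximum bias, generalized contamination sensitivity, monotone criterion, moderate deviations.

## 1. Introduction.

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_n,y_n)$ be independent copies of a pair $(\mathbf x,y)\in R^{p+1}$ satisfying
$$y=\theta_0'\mathbf x+u, \tag{1.1}$$
where $u$ is independent of $\mathbf x$ and has distribution $F_0$ with density $f_0$. Write $H_0$ for the law of $(\mathbf x,y)$, $\Sigma_0=E\,\mathbf x\mathbf x'$, and
$$\mathcal H_\epsilon=\{(1-\epsilon)H_0+\epsilon H^*:\ H^*\text{ arbitrary}\}.$$
The maximum bias $B_{\mathbf T}(\epsilon)$ of a functional $\mathbf T$ is the supremum over $H\in\mathcal H_\epsilon$ of $\|\Sigma_0^{1/2}(\mathbf T(H)-\theta_0)\|$.

For robust M-estimates, $B_{\mathbf T}(\epsilon)\sim\gamma^{**}_{\mathbf T}\sqrt\epsilon$ as $\epsilon\to0$. Yohai and Zamar (1992, 1997) proposed $\gamma^{**}_{\mathbf T}$ as a generalized contamination sensitivity. Their main result (Theorem 3.1 of the 1992 paper) solves the corresponding problem of Hampel (1974). Among M-estimates with a bounded monotone loss and a general scale, the least variance under a bound on $\gamma^{**}$ is obtained with the score
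$$\psi_\beta(u)=\operatorname{sign}(u)\,\frac{(|f_0'(u)|-\beta)^+}{f_0(u)},\qquad 0<\beta<\beta_0=\max|f_0'|. \tag{1.2}$$
Svarc, Yohai and Zamar (2002) studied the problem with the maximum bias in place of $\gamma^{**}$, again for M-estimates.

Results about bias alone cover much larger classes. Yohai and Zamar (1993) found a minimax bias estimate among residual admissible estimates for elliptical carriers. Berrendero and Zamar (2001) computed maximum bias curves for estimates of the form
$$\mathbf T(H)\in\arg\min_\theta J(\text{law of }|y-\theta'\mathbf x|\text{ under }H), \tag{1.3}$$
under monotonicity conditions on $J$. The usual S-, $\tau$-, CM-, least trimmed squares and least quantile estimates have this form. Berrendero, Mendes and Tyler (2007) showed that, at the Gaussian model, passing from an S-criterion to a CM-criterion can raise the efficiency without raising the maximum bias.

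This leaves open whether some other monotone $J$ improves on (1.2). The variational argument for M-estimates does not apply, because it starts from expressions for both variance and sensitivity in terms of a score function. We show that the answer is negative. If $V$ is the standardized variance of any linear combination of the coefficients of an estimate (1.3) with finite variances, then
$$\sqrt{V\,E\psi_\beta^2(u)}+\beta\,(\gamma^{**}_{\mathbf T})^2\ \ge\ 1\qquad\text{for all }0<\beta<\beta_0, \tag{1.4}$$
with equality for the M-estimate with score $\psi_\beta$. The conditions on the model are those of Yohai and Zamar.

The proof never evaluates $J$. Each distribution at which we can locate $\mathbf T$ reveals an inequality between two values of $J$. We join finitely many of these inequalities until they show that a group of outliers can move the estimate. Chains of this kind are familiar from revealed preference theory (Afriat, 1967). The high leverage contamination at the end of the chain follows Martin, Yohai and Zamar (1989).

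Estimates that are not of the form (1.3), such as those of Krasker and Welsch (1982) and Maronna and Yohai (1993), can have bias of order $\epsilon$ and do not obey (1.4). We also make no claim about the whole residual admissible class. For recent trade-offs in other settings see Iverson et al. (2026), who obtain rates for a Gaussian mean, and Jaffe et al. (2026), who consider infinitesimal displacements of the observations.

Section 2 gives the definitions and two preliminary lemmas. Section 3 proves (1.4). Section 4 obtains the same bound at the Gaussian model from the sampling distribution of the estimate, for a vanishing fraction of outliers. Section 5 gives numerical values.

## 2. Minimum criterion estimates and their variances.

We use the following assumptions.

**A.1.** $f_0$ is even and continuously differentiable, $f_0'(v)<0$ for $v>0$, and $f_0'(v)\to0$ as $v\to\infty$.

**A.2.** $\mathbf x$ and $u$ are independent, and $\Sigma_0$ is finite and positive definite.

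Discrete carriers and an intercept are allowed. A linear change of variables that preserves residuals lets us take $\theta_0=0$ and $\Sigma_0=I$ throughout. We describe the absolute residuals by their tail function
$$Q_{H,\theta}(v)=P_H(|y-\theta'\mathbf x|>v),\quad v\ge0,\qquad Q_0=Q_{H_0,0}.$$

DEFINITION 2.1. A *monotone criterion* is a map $J$ from tail functions to $[-\infty,\infty]$ such that $Q\le Q'$ implies $J(Q)\le J(Q')$. Let $\mathcal M(H)$ be the set of minimizers of $\theta\mapsto J(Q_{H,\theta})$. We call $\mathbf T$ a *minimum criterion estimate* if $\mathbf T(H)\in\mathcal M(H)$ for all $H$ in a total variation neighborhood of $H_0$. We put
$$B_{\mathbf T}(\epsilon)=\sup\{\|\theta\|:\theta\in\mathcal M(H),\ H\in\mathcal H_\epsilon\},\qquad \gamma^{**}_{\mathbf T}=\liminf_{\epsilon\to0}\frac{B_{\mathbf T}(\epsilon)}{\sqrt\epsilon}.$$

Thus ties are resolved against the estimate; see Remark 3.1.

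DEFINITION 2.2. A sequence $(H_n,s_n)$ with $0<s_n\to0$ has *score* $h\in L^2(H_0)$ if
$$\int\Big[\frac{dH_n^{1/2}-dH_0^{1/2}}{s_n}-\frac h2\,dH_0^{1/2}\Big]^2\to0 .$$
For a unit vector $e$, the *variance* $V_e(\mathbf T)$ is the least $V$ such that
$$\limsup_n\frac{|e'\mathbf T(H_n)|}{s_n}\le\sqrt{V\,Eh^2}$$
for every such sequence. It is infinite if no such $V$ exists.

Recall that $\mathbf T$ is *differentiable*, with a centered square integrable influence function $IF$, if $\mathbf T(H_n)/s_n\to E(IF\cdot h)$ along all these sequences (see van der Vaart, 1991). In that case $V_e(\mathbf T)=E(e'IF)^2$ is the usual asymptotic variance. Definition 2.2 lets us dispense with differentiability.

Fix $\beta\in(0,\beta_0)$. On $[0,\infty)$ let
$$a=-f_0',\qquad g=(a-\beta)^+=f_0\psi_\beta .$$
Both are continuous, nonnegative, and vanish at $0$ and $\infty$. The function $\psi_\beta$ is continuous with compact support. Define $\rho_\beta(u)=\int_0^{|u|}\psi_\beta$ and
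$$\sigma_\beta^2=E\psi_\beta^2(u),\quad \lambda_\beta=2\int_0^\infty\psi_\beta\,a,\quad V_\beta=\frac{\sigma_\beta^2}{\lambda_\beta^2},\quad \gamma_\beta^2=\frac{2\rho_\beta(\infty)}{\lambda_\beta}.$$
Since $\sigma_\beta^2=2\int_0^\infty\psi_\beta(a-\beta)=\lambda_\beta-2\beta\rho_\beta(\infty)$, we have
$$\sigma_\beta\sqrt{V_\beta}+\beta\gamma_\beta^2=1. \tag{2.1}$$
In proofs we drop the subscript from $\psi,\rho,\sigma,\lambda$.

LEMMA 2.1. *Assume* **A.1** *and* **A.2**, *and let $\xi$ be a bounded function with $E[\xi(\mathbf x)\mathbf x]=e$. Then $Q_{H_0,s\theta}(v)$ is nondecreasing in $s\ge0$. Moreover, as $\theta\to0$, uniformly in $v\ge0$:*

*(a) $Q_{H_0,\theta}(v)=Q_0(v)+\|\theta\|^2a(v)+o(\|\theta\|^2)$;*

*(b) $E[\xi(\mathbf x)\psi_\beta(u)1\{|u-\theta'\mathbf x|>v\}]=-2(e'\theta)g(v)+o(\|\theta\|)$;*

*(c) $E\,\big|1\{|u-\theta'\mathbf x|>v\}-1\{|u|>v\}\big|=O(\|\theta\|)$.*

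PROOF. The function $q(s)=P(|u-s|>v)=2-F_0(v+s)-F_0(v-s)$ is even, and $q'(s)=f_0(v-s)-f_0(v+s)\ge0$ for $s\ge0$. This gives the monotonicity.

By **A.1**, $f_0'$ is bounded and uniformly continuous. If $\varpi$ is its modulus of continuity, then $|q(s)-q(0)-s^2a(v)|\le s^2\varpi(|s|)$. Setting $s=\theta'\mathbf x$ and using dominated convergence proves (a).

Extend $g$ to the odd, bounded, uniformly continuous function $f_0\psi$. Then
$$E[\psi(u)1\{|u-s|>v\}]=-\int_{v-s}^{v+s}g,$$
and (b) follows in the same way. The expectation in (c) is at most $2f_0(0)E|\theta'\mathbf x|$. ∎

The criterion $J(Q)=\int_0^\infty\psi_\beta Q$ is monotone and defines the M-estimate $\mathbf T_\beta$ with loss $\rho_\beta$. The next lemma checks that the known formulas for this estimate (Yohai, 1987; Yohai and Zamar, 1992) apply under our definitions.

LEMMA 2.2. *Under* **A.1** *and* **A.2**, *$\mathbf T_\beta$ is a differentiable minimum criterion estimate with influence function $\psi_\beta(u)\mathbf x/\lambda_\beta$, and $\limsup_{\epsilon\to0}B_{\mathbf T_\beta}(\epsilon)/\sqrt\epsilon\le\gamma_\beta$.*

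PROOF. Let $D_\theta=\rho(y-\theta'\mathbf x)-\rho(y)$. By Lemma 2.1, $E_{H_0}D_\theta=\lambda\|\theta\|^2/2+o(\|\theta\|^2)$, and this expectation is nondecreasing along rays. It is therefore bounded away from zero outside each neighborhood of $0$. Since $D_\theta$ is bounded and continuous in $\theta$, minimizers of $E_HD_\theta$ exist for $H$ near $H_0$ in total variation, and they tend to $0$ as $H\to H_0$.

If $H\in\mathcal H_\epsilon$, every minimizer satisfies $(1-\epsilon)E_{H_0}D_\theta\le\epsilon\rho(\infty)$. This gives the bound on the bias.

Let $(H_n,s_n)$ have score $h$, and write $dH_n^{1/2}=dH_0^{1/2}+s_nh_n$. Then
$$E_{H_n}D_\theta-E_{H_0}D_\theta=2s_n\int D_\theta h_n\,dH_0^{1/2}+s_n^2\int D_\theta h_n^2 .$$
As $\theta\to0$, we have $D_\theta=-\theta'\mathbf x\psi(u)+o(\|\theta\|)$ in $L^2(H_0)$, and $D_\theta\to0$ pointwise and boundedly. Also $h_n$ converges in $L^2$. Hence, along any sequence $\theta=\theta_n\to0$,
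$$E_{H_n}D_\theta=\lambda\|\theta\|^2/2-s_n\theta'E[\mathbf x\psi(u)h]+o(\|\theta\|^2+s_n^2).$$
Comparing $\mathbf T_\beta(H_n)$ with $s_nE[\mathbf x\psi(u)h]/\lambda$ shows that their difference is $o(s_n)$. ∎

## 3. Optimally bounding the sensitivity of minimum criterion estimates.

The main step shows that an estimate which responds weakly to one particular perturbation of $H_0$ must respond strongly to outliers.

LEMMA 3.1. *Assume* **A.1** *and* **A.2**. *Let $\mathbf T$ be a minimum criterion estimate with finite variance in every direction, and let $\xi$ be as in Lemma 2.1 with $\|e\|=1$. Suppose that $c\ge0$ and that*
$$\liminf_n e'\mathbf T(H_n)/s_n\ge-ct \tag{3.1}$$
*for every $t>0$ and every sequence with score $-t\xi(\mathbf x)\psi_\beta(u)$. Then $c+\beta(\gamma^{**}_{\mathbf T})^2\ge1$.*

PROOF. We may assume $c<1$. Fix $c<c_1<c_2<1$ and $0<\eta<1$. Because the variances are finite, there is $C\ge1$, independent of $t$, such that $\limsup\|\mathbf T(H_n)\|/s_n<Ct$ for the sequences in (3.1). Fix $t>0$ and then an integer $N$ with
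$$2(C+1)t^2\le\frac\eta\beta,\qquad N>2+\frac1{2\beta(c_2-c_1)t^2}.$$
All limits below are for $\epsilon\to0$ with these constants fixed. Put
$$m=\frac{a-g}\beta=\min\Big(\frac a\beta,1\Big),\qquad w_\ell=m(1-Q_0)+\ell(g-c_2a),\quad 0\le\ell\le\frac1\beta .$$

*Step 1: auxiliary distributions.* The functions $w_\ell-c_2^2t^2a+2c_2t^2g$ are continuous, vanish at $0$ and $\infty$, and are affine in $\ell$. Approximate them, uniformly in $v$ and $\ell$, by continuously differentiable functions $W_\ell$ with compact support in $(0,\infty)$. Let the approximation error tend to zero so slowly with $\epsilon$ that $\chi_\ell=-W_\ell'/(2f_0)$ is uniformly $o(\epsilon^{-1/2})$. Note that $E[\chi_\ell(|u|)1\{|u|>v\}]=W_\ell(v)$.

For small $\epsilon$,
$$1-t\sqrt\epsilon\,\xi(\mathbf x)\psi(y)+\epsilon\chi_\ell(|y|)$$
is a probability density with respect to $H_0$, bounded by $2$. Call its law $P_\ell$. Lemma 2.1 gives
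$$Q_{P_\ell,\sqrt\epsilon\vartheta}=Q_0+\epsilon\big[w_\ell+(\|\vartheta\|^2-c_2^2t^2)a+2t(e'\vartheta+c_2t)g\big]+o(\epsilon), \tag{3.2}$$
$$(1-\epsilon)Q_{H_0,\sqrt\epsilon\vartheta}=Q_0+\epsilon\big[\|\vartheta\|^2a-Q_0\big]+o(\epsilon), \tag{3.3}$$
uniformly in $v$, $\ell$ and $\|\vartheta\|\le\max(Ct,\beta^{-1/2})$. At the point $\theta^\circ=-c_2t\sqrt\epsilon\,e$, the bracket in (3.2) equals $w_\ell$.

*Step 2: removing the remainders.* Since $J$ need not be continuous, we need exact inequalities between tail functions. Choose $0<\delta=o(\epsilon)$ so that all remainders in (3.2) and (3.3) are at most $\delta/2$ in absolute value. For small $\epsilon$, the left sides of these equations are at most $2G(v)$, where $G(v)=P_{H_0}(|u|+\|\mathbf x\|>v)$. Let $Y$ be a positive random variable with tail function
$$K=\min(1,2G/\delta).$$
Considering separately the points where $K=1$ and $K<1$, we see that
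$$Q\le2G,\quad Q'\ge0,\quad Q\le Q'+\delta\qquad\Longrightarrow\qquad Q\le Q'+\delta K. \tag{3.4}$$

For $1\le j\le N$, let $P_{\ell,j}$ be the mixture of $P_\ell$, the law of $(\mathbf 0,Y)$ and the point mass at $(\mathbf 0,0)$, with weights $1-N\delta$, $(N-j)\delta$ and $j\delta$. Then
$$Q_{P_{\ell,j},\theta}=(1-N\delta)Q_{P_\ell,\theta}+(N-j)\delta K. \tag{3.5}$$
The mixing changes the square root of the density by $o(\sqrt\epsilon)$ in $L^2$. Thus, for any $\epsilon_n\to0$ and any $\ell_n,j_n$, the sequence $(P_{\ell_n,j_n},\sqrt{\epsilon_n})$ has score $-t\xi\psi$. It follows that for small $\epsilon$, simultaneously for all $\ell$ and $j$,
$$e'\mathbf T(P_{\ell,j})\ge-c_1t\sqrt\epsilon,\qquad\|\mathbf T(P_{\ell,j})\|\le Ct\sqrt\epsilon. \tag{3.6}$$

*Step 3: the chain.* Start with $\ell_1=0$. As long as $\ell_j<(1-\eta)/\beta$, define
$$\vartheta_j=\mathbf T(P_{\ell_j,j})/\sqrt\epsilon,\qquad\Delta_j=e'\vartheta_j+c_2t,\qquad\ell_{j+1}=\ell_j+2t\Delta_j .$$
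By (3.6), each increment lies between $2(c_2-c_1)t^2$ and $\eta/\beta$. The recursion therefore stops at an index $M<N$ with $(1-\eta)/\beta\le\ell_M\le1/\beta$.

We have
$$\|\vartheta_j\|^2-c_2^2t^2\ge(\Delta_j-c_2t)^2-c_2^2t^2\ge-2c_2t\Delta_j .$$
Since $a\ge0$, the bracket in (3.2) at $(\ell_j,\vartheta_j)$ is at least $w_{\ell_{j+1}}$. By (3.4),
$$Q_{P_{\ell_{j+1}},\theta^\circ}\le Q_{P_{\ell_j},\sqrt\epsilon\vartheta_j}+\delta K .$$
Write $S_j=Q_{P_{\ell_j,j},\theta^\circ}$. Using (3.5) and the monotonicity of $J$, and then the minimizing property of $\mathbf T$, we obtain
$$J(S_{j+1})\le J\big(Q_{P_{\ell_j,j},\sqrt\epsilon\vartheta_j}\big)\le J(S_j).$$
Consequently
$$J(S_M)\le J(S_1). \tag{3.7}$$

*Step 4: the contamination.* Choose $\theta^*$ with $\|\theta^*\|^2=(1-c_2)\ell_M\epsilon$. Let $H^*$ be the law of $(\mathbf x^*,\theta^{*\prime}\mathbf x^*)$, where $\mathbf x^*=Y\theta^*/(\eta\|\theta^*\|^2)$. Put
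$$H=(1-\epsilon')H_0+\epsilon'H^*,\qquad 1-\epsilon'=(1-N\delta)(1-\epsilon).$$

Because $\beta\ell_M\le1$,
$$w_{\ell_M}-[(1-c_2)\ell_Ma-Q_0]=m(1-Q_0)-\beta\ell_Mm+Q_0\ge(1-m)Q_0\ge0 .$$
So (3.2)–(3.4) give $(1-\epsilon)Q_{H_0,\theta^*}\le Q_{P_{\ell_M},\theta^\circ}+\delta K$. Under $H^*$ the residual at $\theta^*$ is zero. Since $M<N$ and $K>0$,
$$Q_{H,\theta^*}(v)<S_M(v)\quad\text{for all }v\ge0. \tag{3.8}$$

Now let $\|\theta\|\le(1-\eta)\|\theta^*\|$. Under $H^*$ the residual at $\theta$ is at least $Y$. Together with Lemma 2.1 this gives
$$Q_{H,\theta}\ge(1-N\delta)[(1-\epsilon)Q_0+\epsilon K]+N\delta K .$$
On the other hand,
$$Q_{P_0,\theta^\circ}\le(1-\epsilon)Q_0+\epsilon K+\delta K .$$
Where $K=1$, this follows from (3.2) and $w_0\le1-Q_0$. Elsewhere it follows from $\delta K=2G$. Hence
$$S_1\le Q_{H,\theta}. \tag{3.9}$$

By (3.7)–(3.9), $J(Q_{H,\theta^*})\le J(Q_{H,\theta})$ throughout the ball of radius $(1-\eta)\|\theta^*\|$. Either $\mathbf T(H)$ lies outside this ball, or $\theta^*\in\mathcal M(H)$. In both cases
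$$B^2_{\mathbf T}(\epsilon')\ge(1-\eta)^3(1-c_2)\epsilon/\beta .$$
This holds for all small $\epsilon$. As $B_{\mathbf T}$ is nondecreasing and $\epsilon'/\epsilon\to1$, we get $\beta(\gamma^{**}_{\mathbf T})^2\ge(1-\eta)^3(1-c_2)$. Let $\eta\downarrow0$ and $c_2\downarrow c$. ∎

THEOREM 3.1. *Assume* **A.1** *and* **A.2**, *and let $\mathbf T$ be a minimum criterion estimate with finite variance in every direction. Let $0<\beta<\beta_0$.*

*(a) For every unit vector $e$,*
$$\sigma_\beta\sqrt{V_e(\mathbf T)}+\beta(\gamma^{**}_{\mathbf T})^2\ge1. \tag{3.10}$$

*(b) If $\gamma^{**}_{\mathbf T}\le\gamma_\beta$, then $V_e(\mathbf T)\ge V_\beta$ for every $e$. The estimate $\mathbf T_\beta$ has $\gamma^{**}=\gamma_\beta$ and $V_e=V_\beta$, so it solves Hampel's problem in all directions at once.*

*(c) If $\mathbf T$ is differentiable, $\gamma^{**}_{\mathbf T}\le\gamma_\beta$ and $E\|IF\|^2\le pV_\beta$, then $IF=\psi_\beta(u)\mathbf x/\lambda_\beta$ almost surely.*

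PROOF. For large $R$ let $\Sigma_R=E[\mathbf x\mathbf x'1\{\|\mathbf x\|\le R\}]$ and $\xi_R(\mathbf x)=e'\Sigma_R^{-1}\mathbf x\,1\{\|\mathbf x\|\le R\}$. Then $E[\xi_R\mathbf x]=e$, and $\xi_R\to e'\mathbf x$ in $L^2$. Condition (3.1) holds with $c=\sigma(V_e(\mathbf T)E\xi_R^2)^{1/2}$. Apply Lemma 3.1 and let $R\to\infty$ to obtain (a).

Part (b) follows from (a), (2.1) and Lemma 2.2.

For differentiable $\mathbf T$, (3.1) holds with $c=(E[(e'IF)\xi_R\psi])^+$. Under the hypotheses of (c), letting $R\to\infty$ gives
$$E[(e'IF)(e'\mathbf x)\psi(u)]\ge1-\beta\gamma_\beta^2=\sigma\sqrt{V_\beta}.$$
By (b) and the bound on the trace, $E(e'IF)^2=V_\beta$ for all $e$. Thus equality holds in the Cauchy–Schwarz inequality, and $e'IF=(e'\mathbf x)\psi(u)/\lambda$. ∎

REMARK 3.1. Suppose that $J(Q)<J(Q')$ whenever $Q<Q'$ everywhere. Then (3.8) excludes all minimizers from the ball in Step 4. For such criteria Theorem 3.1 holds however ties are resolved.

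REMARK 3.2. M-estimates with a preliminary scale, such as MM-estimates, need not have the form (1.3). They satisfy (3.10) as well, and this is the result of Yohai and Zamar. To see it, absorb the scale at $H_0$ into the loss $\tilde\rho$, and put $\tilde\psi=\tilde\rho'$. Since $a\le g+\beta$,
$$\tilde\lambda:=2\int_0^\infty\tilde\psi a\le E[\tilde\psi\psi_\beta]+2\beta\tilde\rho(\infty)\le\sigma_\beta(E\tilde\psi^2)^{1/2}+2\beta\tilde\rho(\infty).$$
Divide by $\tilde\lambda$ and use their formulas $V=E\tilde\psi^2/\tilde\lambda^2$ and $(\gamma^{**})^2=2\tilde\rho(\infty)/\tilde\lambda$.

## 4. The trade-off in Gaussian samples with few outliers.

Theorem 3.1 concerns a fixed functional. It does not rule out a gain from a criterion that changes with $n$, or from one whose behavior on samples is not reflected in its derivative. We now treat these possibilities at the Gaussian model, with $p$ fixed.

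Let $J_n:[0,\infty)^n\to[-\infty,\infty]$ be symmetric and nondecreasing in each coordinate. For a sample $Z$, let $\mathcal M_n(Z)$ be the set of minimizers of
$$\theta\mapsto J_n(|y_1-\theta'\mathbf x_1|,\dots,|y_n-\theta'\mathbf x_n|).$$
Let $\mathbf T_n(Z)$ be a measurable selection from this set, with $\|\mathbf T_n\|=\infty$ when it is empty. The largest error that $k$ outliers can cause is
$$b_n(k)=\sup\{\|\theta\|:\theta\in\mathcal M_n(Z'),\ Z'\text{ differs from }Z\text{ in at most }k\text{ observations}\}.$$
We set $b_n(k)=\infty$ if one of these sets is empty. Probability statements about $b_n(k)$ mean that the assertion holds on measurable events of the stated probability.

**A.3.** The observations $z_i=(\mathbf x_i,y_i)$ are independent $N(0,I_{p+1})$. The positive integers $k_n$ and positive numbers $t_n$ satisfy
$$\log n+t_n^2=o(k_n),\qquad\log k_n=o(t_n^2),\qquad k_n^2\log n=o(nt_n^2).$$

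**A.4.** For some $0<V<\infty$,
$$\limsup_n\ t_n^{-2}\log P(\sqrt n\|\mathbf T_n\|>t_n)\le-\frac1{2V}.$$

Every sequence with $\log n\ll k_n\ll n/\log n$ satisfies **A.3** when $t_n^2/k_n\to0$ slowly enough. Assumption **A.4** asks that, at one threshold, the tail of $\sqrt n\mathbf T_n$ be no heavier on the logarithmic scale than that of $N(0,VI)$.

Write $k=k_n$, $\epsilon=k/n$ and $r=t_n/\sqrt n$. Then **A.3** implies
$$r^2=o(\epsilon),\qquad\epsilon\sqrt{\log n}=o(r),\qquad\epsilon\log n\to0. \tag{4.1}$$
In the Gaussian case $\psi(v)=(v-\beta/f_0(v))^+$ for $v\ge0$. This function is Lipschitz, vanishes on $[0,\beta]$, and satisfies
$$0\le\psi(v)\le v,\qquad v-\psi(v)\le\beta/f_0(v). \tag{4.2}$$

The first lemma is a change of measure in the manner of Bahadur (1960).

LEMMA 4.1. *Assume* **A.3** *and* **A.4**. *Fix $c_1>\sigma_\beta\sqrt V$ and $C>0$, and put $t=r/c_1$. Let $(X_i,U_i)$ be independent $N(0,I_{p+1})$, and let $\tilde Z$ be the sample*
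$$\big(\kappa X_i-t\psi_\beta(U_i)e,\ \ \kappa U_i+\mu\psi_\beta(U_i)\big),\quad 1\le i\le n. \tag{4.3}$$
*There is $b>0$ such that, for large $n$, $P(\|\mathbf T_n(\tilde Z)\|>r)\le\exp(-bt_n^2)$ whenever $\|e\|=1$ and $|\kappa-1|+|\mu|\le C\epsilon$.*

PROOF. Let $P=N(0,I_{p+1})$, and let $P_1$ be the law of $(X-(t/\kappa)\psi(U)e,\,U)$. Put $\Lambda(\mathbf x,u)=(\kappa\mathbf x,\kappa u+\mu\psi(u))$, and let $P_2$ be the image of $P$ under $\Lambda$. An observation in (4.3) has as its law the image of $P_1$ under $\Lambda$.

For fixed $q>1$, conditioning on $U$ gives
$$E_P(dP_1/dP)^q=E\exp\frac{q(q-1)t^2\psi^2(U)}{2\kappa^2}=\exp\{(1+o(1))q(q-1)t^2\sigma^2/2\}.$$
The change of variables formula gives $|\log(dP_2/dP)(z)|\le C'\epsilon(1+\|z\|^2)$. This likelihood ratio has mean one. A second order expansion therefore yields $E_P(dP_2/dP)^{q'}=1+O(\epsilon^2)$ for each fixed $q'>1$.

Let $A=\{\|\mathbf T_n\|>r\}$, and let $\Lambda$ act on each observation. Apply Hölder's inequality first to $P_1^n(\Lambda^{-1}A)$, and then to $P^n(\Lambda^{-1}A)=P_2^n(A)$. We get
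$$\log P(\tilde Z\in A)\le\Big(1-\frac1q\Big)\Big[\Big(1-\frac1{q'}\Big)\log P^n(A)+O(n\epsilon^2)+(1+o(1))\frac{q\,nt^2\sigma^2}2\Big].$$
Here $n\epsilon^2=o(t_n^2)$ and $nt^2\sigma^2=t_n^2\sigma^2/c_1^2$, with $\sigma^2/c_1^2<1/V$. Take $q$ close to $1$ and $q'$ large, and use **A.4**. ∎

THEOREM 4.1. *Assume* **A.3** *and* **A.4**. *If $0<\beta<\beta_0$ and $\gamma>0$ satisfy $\sigma_\beta\sqrt V+\beta\gamma^2<1$, then with probability tending to one*
$$b_n(k_n)\ge\gamma\sqrt{k_n/n}.$$
*In particular, $b_n(k_n)\le(\gamma_\beta+o_P(1))\sqrt{k_n/n}$ is possible only if $V\ge V_\beta$.*

PROOF. We build a chain as in Lemma 3.1, but from deformations of the observed sample. Fix $\sigma\sqrt V<c_1<c_2<c_3<1$ and $0<\eta<1$ with $(1-\eta)^4(1-c_3)>\beta\gamma^2$. Set
$$t=\frac r{c_1},\quad d=c_2t,\quad\zeta=\frac{(c_3-c_2)(c_2-c_1)}2,\quad\ell^*=\frac{(1-\eta)\epsilon}{2\beta},\quad\tau^2=2(1-\eta)(1-c_3)\ell^* .$$
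For a unit vector $\omega\in R^{p+1}$ and $0\le\ell\le\epsilon/\beta$, define
$$\varphi_\ell(v)=(1-c_3\ell)v+\ell\psi(v),\qquad R(\omega,\ell)=\big(\varphi_\ell(|\omega'z_i|)\big)_{i\le n}.$$

For each unit vector $\bar\omega$, fix an orthonormal basis whose last vector is $\bar\omega$. Let $(X_i,U_i)$ be the coordinates of $z_i$ in this basis. Let $\bar\omega(\theta)$ be the unit vector with coordinates $(-\theta,1)/\sqrt{1+\|\theta\|^2}$. Its spherical distance from $\bar\omega$ is $\arctan\|\theta\|$. For $\omega_0=(0,\dots,0,1)$ use the standard basis, and fix a target $\omega^*=\omega_0(\theta)$ with $\|\theta\|=\tau$.

*Step 1: an event of high probability.* Take three deterministic nets:

- a net of mesh $r/k$ for $\bar\omega$ in the spherical cap of radius $3\tau$ about $\omega^*$;
- a net of mesh $1/k$ for unit vectors $e\in R^p$;
- a net of mesh $r^2/k$ for $\bar\ell\in[0,\epsilon/\beta]$.

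Since $\epsilon/r^2=k/t_n^2$, we can choose them so that there are at most $k^{O(1)}$ triples $(\bar\omega,e,\bar\ell)$. To each triple attach the sample (4.3) with
$$\kappa=1-c_3\bar\ell-d^2/2-\zeta t^2,\qquad\mu=\bar\ell+td .$$

With probability tending to one, the following statements all hold.

(i) $\|\mathbf T_n\|\le r$ for the observed sample and for every attached sample.

(ii) $\max_i\|z_i\|\le C\sqrt{\log n}$, for a suitable constant $C$.

(iii) Every set $\{z:v_0<|\omega'z|\le v_1\}$ of probability at most $(1-\eta/2)\epsilon$ contains at most $k$ observations.

Statement (i) follows from **A.4**, Lemma 4.1 and $\log k=o(t_n^2)$. Statement (ii) is the Gaussian tail bound. For (iii) we use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with shatter coefficient $S$, and the empirical measure $\mathbb P_n$, it states that
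$$P\Big(\sup_A\frac{\mathbb P_n(A)-P(A)}{\sqrt{\mathbb P_n(A)}}>s\Big)\le4S(2n)e^{-ns^2/4}.$$
For our class $S$ is polynomial. A set violating (iii) makes the ratio exceed $\eta\sqrt\epsilon/2$, so (iii) follows from $\log n=o(k)$.

From now on we argue deterministically on this event. All error terms are uniform.

*Step 2: residuals of the attached samples.* Let $\|\theta\|\le2d$ and $W_i=\bar\omega(\theta)'z_i$. The $i$th residual of (4.3) at $\theta$ is
$$\kappa\sqrt{1+\|\theta\|^2}\,W_i+(\mu+te'\theta)\psi(U_i).$$
By (ii), $|U_i-W_i|=O(r\sqrt{\log n})=o(1)$. As $\psi$ is Lipschitz and vanishes near zero,
$$|\psi(U_i)-\psi(W_i)|=O(r\sqrt{\log n})\,|W_i| .$$
The coefficient $\mu+te'\theta$ is $O(\epsilon)$. By (4.1), the absolute residual is therefore
$$\big(\kappa+\|\theta\|^2/2+o(r^2)\big)|W_i|+(\mu+te'\theta)\psi(|W_i|). \tag{4.4}$$

*Step 3: one link of the chain.* Suppose that $\ell<\ell^*$ and that $\omega$ is at spherical distance $D\le2\tau$ from $\omega^*$. Move from $\omega$ a distance $\arctan d$ along a great circle toward $\omega^*$, continuing past it if necessary. If $D=0$, use any direction. Let $\bar\omega$ be a net point nearest to the point reached. Then $\omega=\bar\omega(\theta^\circ)$ with $\|\theta^\circ\|=d+o(r)$.

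Choose $e$ and $\bar\ell$ in their nets nearest to $-\theta^\circ/\|\theta^\circ\|$ and $\ell$. Then $e'\theta^\circ=-d+o(r)$ and $\bar\ell=\ell+o(r^2)$. By (4.2), the expression (4.4) at $\theta^\circ$ equals
$$\varphi_\ell(|W_i|)-(\zeta t^2+o(r^2))|W_i|\le\varphi_\ell(|W_i|). \tag{4.5}$$

Let $\hat\theta$ be the estimate for this attached sample, and put
$$\Delta=e'\hat\theta+d,\qquad\omega^+=\bar\omega(\hat\theta),\qquad\ell^+=\ell+t\Delta .$$
By (i), $(c_2-c_1)t\le\Delta\le2d$. Also $\|\hat\theta\|^2-d^2\ge-2d\Delta$. Hence (4.4) at $\hat\theta$ is at least
$$\varphi_{\ell^+}(|W_i|)+\big[(c_3-c_2)t\Delta-\zeta t^2+o(r^2)\big]|W_i|\ge\varphi_{\ell^+}(|W_i|). \tag{4.6}$$
Since $\hat\theta$ minimizes the criterion for the attached sample, (4.5) and (4.6) give
$$J_n(R(\omega^+,\ell^+))\le J_n(R(\omega,\ell)).$$
By the triangle inequality, the distance from $\omega^+$ to $\omega^*$ is at most $|D-d|+r+o(r)$.

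*Step 4: the whole chain.* Start from $\omega=\omega_0(\mathbf T_n(Z))$ and $\ell=0$. The vector $R(\omega,0)$ is coordinatewise at most the vector of absolute residuals of $Z$ at $\mathbf T_n(Z)$. Repeat Step 3 until $\ell\ge\ell^*$.

Each link increases $\ell$ by an amount of exact order $r^2$. If $D\ge d$, it decreases $D$ by at least $(d-r)/2$. Otherwise the new distance is at most $2d$. Thus $D\le2\tau$ throughout, and after $O(\tau/r)$ links $D$ stays at most $2d$. During these first links $\ell$ grows only by $O(\tau r)=o(\epsilon)$, so the chain has not yet stopped.

It therefore ends at a pair $(\omega,\ell)$ with
$$\ell\sim\ell^*,\qquad\omega=\omega_0(\theta^*),\qquad\|\theta^*\|\sim\tau,$$
and
$$J_n(R(\omega,\ell))\le\min_\theta J_n\big((|y_i-\theta'\mathbf x_i|)_{i\le n}\big). \tag{4.7}$$

*Step 5: the outliers.* The absolute residuals of $Z$ at $\theta^*$ are $s|\omega'z_i|$, where $s=\sqrt{1+\|\theta^*\|^2}$. For large $n$, $s\le1+(1-c_3)\ell$. By (4.2),
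$$sv-\varphi_\ell(v)\le\ell(v-\psi(v))\le\ell\beta/f_0(v).$$

For $y\ge0$, the set $\{v\ge0:\varphi_\ell(v)\le y<sv\}$ is empty or is an interval $(v_0,v_1]$ with $sv_0=y=\varphi_\ell(v_1)$. The slope of $\varphi_\ell$ is $1+o(1)$, so
$$v_1-v_0\le(1+o(1))\,(sv_0-\varphi_\ell(v_0))\le(1+o(1))\,\ell\beta/f_0(v_0).$$
The Gaussian measure of $\{z:v_0<|\omega'z|\le v_1\}$ is at most
$$2f_0(v_0)(v_1-v_0)\le(2+o(1))\ell\beta\le(1-\eta/2)\epsilon .$$
By (iii), for every $y\ge0$,
$$\#\{i:s|\omega'z_i|>y\}\le\#\{i:\varphi_\ell(|\omega'z_i|)>y\}+k .$$
Thus, if the $k$ largest absolute residuals at $\theta^*$ are changed to zero, the ordered residuals are at most the ordered entries of $R(\omega,\ell)$.

Form $Z'$ by replacing these $k$ observations by $(L\theta^*,L\|\theta^*\|^2)$. Their residuals at $\theta^*$ are zero. For $L$ large enough, their absolute residuals exceed the original ones throughout the ball $\|\theta\|\le(1-\eta)\|\theta^*\|$. By (4.7), the criterion for $Z'$ at $\theta^*$ is at most its value at any point of this ball. Hence $b_n(k)\ge(1-\eta)\|\theta^*\|$, and
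$$b_n^2(k)\ge(1+o(1))(1-\eta)^4(1-c_3)\epsilon/\beta\ge\gamma^2\epsilon$$
for large $n$. The last assertion of the theorem follows from (2.1). ∎

COROLLARY 4.1. *Let the observations be independent $N(0,I_{p+1})$, and let $0<V<\infty$. Suppose that*
$$\delta_n=\sup_s\big|P(n\|\mathbf T_n\|^2\le s)-P(V\chi^2_p\le s)\big|$$
*is $O((\log n)^{-A})$ for every $A$. Then the conclusions of Theorem 4.1 hold for every sequence with $\log n\ll k_n\le(\log n)^{O(1)}$.*

PROOF. Choose $t_n$ with $\log\log n\ll t_n^2\ll\min\{\log n,\log(1/\delta_n)\}$. Then **A.3** holds. Since $P(\sqrt n\|\mathbf T_n\|>t_n)\le P(V\chi_p^2>t_n^2)+\delta_n$, so does **A.4**. ∎

We next show that the constants in Theorem 4.1 cannot be improved.

THEOREM 4.2. *Under* **A.3**, *the estimate minimizing $L_n(\theta)=\sum_i\rho_\beta(y_i-\theta'\mathbf x_i)$ satisfies* **A.4** *with $V=V_\beta$, and*
$$b_n(k_n)=(\gamma_\beta+o_P(1))\sqrt{k_n/n}.$$

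PROOF. Fix $0<\eta<\lambda$. Let $\pi_\delta(\mathbf x,y)$ be the essential infimum of $\psi'$ on $[y-\delta\|\mathbf x\|,\,y+\delta\|\mathbf x\|]$. It is bounded and tends almost surely to $\psi'(y)$ as $\delta\to0$. Since $E\psi'(u)=\lambda$, we can fix $\delta$ so that $E[\pi_\delta\mathbf x\mathbf x']-(\lambda-\eta)I$ is positive definite.

Outside an event of probability exponentially small in $n$, the following hold.

(i) $L_n(\theta)-n(\lambda-\eta)\|\theta\|^2/2$ is convex on $\|\theta\|\le\delta$.

(ii) $\sum_i\psi^2(y_i)\le n(\sigma^2+\eta)$.

(iii) $L_n(\theta)-L_n(0)\ge bn$ for all $\|\theta\|\ge\delta$, with a constant $b>0$.

For (i), the second derivative of $L_n$ along any line in the ball is bounded below by the quadratic form of $\sum_i\pi_\delta(z_i)\mathbf x_i\mathbf x_i'$. Chernoff's bound applies to the entries of this matrix, and also gives (ii). For (iii), $L_n(\theta)/n$ is the integral of $\psi$ against the empirical tail function of the absolute residuals. The Vapnik–Chervonenkis inequality controls that function uniformly in $\theta$ and $v$. The corresponding population inequality was shown in Lemma 2.2.

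On this event the minimizer is a stationary point inside the ball, and (i) gives
$$n(\lambda-\eta)\|\mathbf T_n\|\le\Big\|\sum_i\psi(y_i)\mathbf x_i\Big\|.$$
Given the $y_i$, the sum is $N(0,\sum_i\psi^2(y_i)I)$. Hence $P(\sqrt n\|\mathbf T_n\|>t_n)$ is at most
$$P\big(\chi_p^2>t_n^2(\lambda-\eta)^2/(\sigma^2+\eta)\big)$$
plus an exponentially small term. As $t_n\to\infty$, $t_n^2=o(n)$ and $\eta$ is arbitrary, **A.4** follows with $V=V_\beta$.

Replacing $k$ observations changes $L_n$ by at most $k\rho(\infty)=o(n)$. By (iii), the contaminated criterion has minimizers, and they all lie in the ball. Comparing any such minimizer $\theta$ with $0$ gives
$$\frac{n(\lambda-\eta)}2\|\theta\|^2-O_P(\sqrt n)\|\theta\|\le L_n(\theta)-L_n(0)\le k\rho(\infty)+k\sup|\psi|\,\max_i\|\mathbf x_i\|\,\|\theta\| .$$
Both $\sqrt n$ and $k\sqrt{\log n}$ are $o(\sqrt{nk})$. Thus $b_n^2(k)\le(2\rho(\infty)/(\lambda-\eta)+o_P(1))k/n$. Letting $\eta\to0$ gives the upper bound, and Theorem 4.1 gives the lower bound. ∎

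REMARK 4.1. Asymptotic normality with no rate is not enough in Corollary 4.1. The following example resembles the distance-constrained estimates of Maronna and Yohai (2015). Let $m_n\to\infty$ with $m_n=o(k_n)$, and put
$$J_n(v_1,\dots,v_n)=\Big\lceil\alpha_n+\frac1{m_n}\sum_i\rho_\beta(v_i)\Big\rceil+\frac{\sum_iv_i^2}{1+\sum_iv_i^2}.$$
This criterion is symmetric and monotone. Its minimizers minimize the $\rho_\beta$ loss to within $m_n$. The last paragraph of the preceding proof therefore shows that they exist with probability tending to one, and that $b_n(k_n)\le(\gamma_\beta+o_P(1))\sqrt{k_n/n}$.

On the clean sample, the least squares estimate $\hat\theta_{LS}$ and the minimizer of $L_n$ are both $O_P(n^{-1/2})$. Since $\psi$ is Lipschitz, $L_n(\hat\theta_{LS})-\min L_n=O_P(1)$. If $\alpha_n$ is uniform on $[0,1]$, the ceilings at these two points agree with probability tending to one. By Fubini's theorem, the same is true for some deterministic sequence $\alpha_n$. Then $\mathbf T_n=\hat\theta_{LS}$ with probability tending to one, and the limiting variance is $1<V_\beta$.

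## 5. Some numerical consequences.

For standard normal errors, Yohai and Zamar (1992, Table 1) computed the pairs $(1/V_\beta,\gamma_\beta)$. Table 1 reproduces some of their rounded values. By Theorem 3.1, these are now the least sensitivities available to any minimum criterion estimate with the given efficiency.

| Efficiency | 0.95 | 0.90 | 0.80 | 0.70 | 0.50 |
|---|---|---|---|---|---|
| Least $\gamma^{**}$ | 2.78 | 2.57 | 2.36 | 2.25 | 2.12 |

Table 1. Least generalized contamination sensitivity over all monotone criteria.

For example, take Gaussian carriers and any sequence of monotone criteria whose minimizers are 95% efficient, with a polynomial rate of normal approximation. By Corollary 4.1, with probability tending to one, $\lceil(\log n)^2\rceil$ outliers can produce an error of at least $(\gamma_\beta-o(1))\log n/\sqrt n$, where $\gamma_\beta\approx2.78$. By Theorem 4.2, the M-estimate with score (1.2) suffers no larger error to first order.
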